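\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\tspc}{\mathcal{T}}
\newcommand{\lap}{\mathsf{L}}
\newcommand{\WV}{\mathsf{V}}
\newcommand{\WD}{\mathsf{D}}
\newcommand{\fmat}{\mathsf{F}}
\newcommand{\mmat}{\mathsf{M}}
\newcommand{\emat}{\mathsf{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the ChronoSync Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the stability theorem of Zegers and Phillips for ChronoSync, a decentralized clock synchronization protocol.
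The theorem concerns a static, connected, and undirected network with bounded clock disturbances.
It states that, if a timer-dependent matrix inequality holds, then the set of synchronized states is globally practically exponentially stable, with explicit constants.
We obtain the estimate from a single scalar quantity that never increases along a solution, and we use no existence or stability theorem for hybrid systems.
The argument gives a faster decay rate in ordinary time together with the smallest of the original residual bounds.
It recovers the original constants for all admissible timer drifts, apart from a duplicated factor in the printed statement, which we show must be removed.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Agents that coordinate over a network need a common time, although their oscillators run at different and uncertain rates.
In the \texttt{ChronoSync} protocol of Zegers and Phillips~\cite{ZP}, every agent estimates its own drift, broadcasts its time when a private timer expires, and steers toward its neighbors.
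The guarantee for the protocol is~\cite[Theorem~1]{ZP}, which turns a matrix inequality into a convergence rate, a residual error, and a synchronization time.
A designer who relies on these numbers benefits from a derivation that can be checked quickly and in full.

\subsection{Literature Review}
\texttt{ChronoSync} builds on the HyNTP algorithm of Guarro and Sanfelice~\cite{GS} and is modeled in the hybrid framework of~\cite{GST}.
Its Lyapunov function weights each sampling error by an exponential of a timer.
Such a function was used earlier, with one timer, by Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech~\cite{FGST}.
They integrate a dissipation inequality across jumps, and they count jumps to convert decay in ordinary time into decay in hybrid time~\cite[Lemma~1 and Theorem~1]{FGST}.

The only proof of~\cite[Theorem~1]{ZP} that we know is the original one.
It obtains completeness of solutions from a tangent cone computation and a general existence result.
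It then bounds a generalized derivative of a quadratic function, splits off the disturbance by Young's inequality, and combines the estimates for successive flow intervals by induction.
A bound on hybrid time domains and a norm comparison are taken from earlier papers.

The device used here, passing to the square root of a quadratic Lyapunov function, is classical for perturbed differential equations~\cite[Section~9.3]{Khalil} and has a counterpart in contraction analysis~\cite{LS}.
Neither this device nor the counting of jumps is new.
The model, the weight matrix, and the matrix inequality all belong to~\cite{ZP}.

\subsection{Contribution}
Let $W$ be the norm of the error in the timer-dependent inner product of~\cite{ZP}.
Under the matrix inequality of that paper, we show that
\begin{equation*}
    e^{\rho t}(W-r)\quad\text{never increases}
\end{equation*}
for explicit constants $\rho>0$ and $r\geq0$.
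Indeed, a broadcast deletes one nonnegative term of $W^2$, and between broadcasts the Cauchy--Schwarz inequality gives $\dot W\leq-\rho(W-r)$.
This estimate has no free parameter, and it leaves no disturbance terms to be summed over flow intervals.
Completeness is proved from the definition of a solution.
Synchronization and boundedness of the controls follow from two linear identities.

The shorter argument is also sharper, because no part of the decay rate is spent on the disturbance.
We use the surplus to obtain the constants of~\cite{ZP} when timers can run faster than unit speed, a case that the original calculation does not cover.

\section{Preliminaries}
\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix norm, $\vert\xi\vert_{\attr}$ for the distance from $\xi$ to $\attr$, $1_N$ for the vector of ones, and $e_p$ for the $p$th coordinate vector.
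The symbols $\prec$ and $\preceq$ refer to the usual order on symmetric matrices.

Solutions of a hybrid system are understood as in~\cite{GST}.
A solution $\phi$ is indexed by ordinary time $t$ and the number of jumps $j$.
Its domain is a union of sets $I^j\times\{j\}$, where $I^0,I^1,\dots$ are consecutive, possibly degenerate, intervals starting at $0$.
On $I^j$, it is locally absolutely continuous and obeys the flow rule almost everywhere, and it passes from $j$ to $j+1$ by the jump rule.
It is \emph{maximal} if it has no proper extension and \emph{complete} if its domain is unbounded.

\subsection{Graphs}
Fix a static, connected, and undirected graph on $\verts\coloneqq\{1,\dots,N\}$, $N\geq2$, with neighbor sets $\mathcal{N}_p$ and Laplacian $\lap$.
The form $x^\top\lap x$ is the sum of $(x_p-x_q)^2$ over the edges, so $\lap$ is positive semidefinite and its kernel is spanned by $1_N$.
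Let the columns of $\WV\in\RR^{N\times(N-1)}$ be orthonormal eigenvectors for the positive eigenvalues, and let $\WD$ be the diagonal matrix of these eigenvalues.
Then $\lap=\WV\WD\WV^\top$, and $\WV\WV^\top$ is the orthogonal projection onto $1_N^\perp$.

\section{Problem Formulation}
Agent $p$ carries a hardware clock $\theta_p$ and a software clock $\vartheta_p$, which obey
\begin{equation*}
    \dot\theta_p=a_p+d_p,\qquad \dot\vartheta_p=a_p+d_p+u_p,\qquad \vert d_p\vert\leq\delta_p.
\end{equation*}
Here $a_p>\delta_p\geq0$, the constant drift $a_p$ is unknown, $d_p$ is a disturbance, and $u_p$ is the control.
Using only asynchronous broadcasts between neighbors, the agents are to bring their software clocks within a tolerance $\nu>0$ of one another, at a nominal rate $a^\star>0$.

\section{Hybrid System Development}
We recall the protocol and model of~\cite{ZP}.
With gains $k_u,k_a,k_\theta>0$, agent $p$ runs
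\begin{gather*}
    \dot{\hat a}_p=k_a(\theta_p-\hat\theta_p),\qquad
    \dot{\hat\theta}_p=\hat a_p+k_\theta(\theta_p-\hat\theta_p),\\
    \dot{\hat\vartheta}_p=a^\star,\qquad
    u_p=a^\star-\hat a_p+k_u\sum_{q\in\mathcal{N}_p}(\hat\vartheta_q-\hat\vartheta_p).
\end{gather*}
It also has a timer $\tau_p\in[0,T_2^p]$ that counts down at a nominal speed $b_p>\delta_p$.
When the timer reaches zero, the agent broadcasts $\vartheta_p$, sets $\hat\vartheta_p$ to that value, and restarts the timer in $[T_1^p,T_2^p]$, where $0<T_1^p\leq T_2^p$.

A symbol without its agent index denotes the stacked vector.
Define the errors
\begin{equation*}
    \eta\coloneqq\WV^\top\vartheta,\quad
    \tilde\vartheta\coloneqq\vartheta-\hat\vartheta,\quad
    \tilde a\coloneqq a-\hat a,\quad
    \tilde\theta\coloneqq\theta-\hat\theta,
\end{equation*}
and let $z\coloneqq(\eta,\tilde\vartheta,\tilde a,\tilde\theta)$.
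Since $e_p-e_q\in1_N^\perp$ and $\lap\vartheta=\WV\WD\eta$, the clock differences and the controls are functions of $z$:
\begin{align}
    \vartheta_p-\vartheta_q&=(e_p-e_q)^\top\WV\eta, \label{eq:diff}\\
    u&=a^\star1_N-a+\tilde a+k_u\lap\tilde\vartheta-k_u\WV\WD\eta. \label{eq:u}
\end{align}

The closed-loop system $\hyb$ has state $\xi\coloneqq(z,\tau)$ in the closed set $C\coloneqq\RR^{4N-1}\times\tspc$, where $\tspc\coloneqq\prod_{p\in\verts}[0,T_2^p]$.\footnote{The range $\tau_p\in[0,T_2^p]$ is part of the definition of the timers in~\cite{ZP}. We impose it on the jump set as well, where it is left implicit in~\cite{ZP}.}
By~\eqref{eq:u} and the clock and estimator equations, $\hyb$ flows in $C$ according to
\begin{equation} \label{eq:flow}
    \dot z\in\fmat z+P_z,\qquad \vert\dot\tau_p+b_p\vert\leq\delta_p\quad(p\in\verts),
\end{equation}
where $P_z\coloneqq\{(\WV^\top d,d,0_N,d)\colon\vert d_p\vert\leq\delta_p\text{ for all }p\}$ and
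\begin{equation*}
    \fmat\coloneqq
    \begin{bmatrix}
        -k_u\WD & k_u\WD\WV^\top & \WV^\top & 0\\
        -k_u\WV\WD & k_u\lap & I_N & 0\\
        0&0&0&-k_aI_N\\
        0&0&I_N&-k_\theta I_N
    \end{bmatrix}.
\end{equation*}
At a jump, one agent $p$ with $\tau_p=0$ applies
\begin{equation} \label{eq:jump}
    \tilde\vartheta_p^+=0,\qquad \tau_p^+\in[T_1^p,T_2^p],
\end{equation}
and all other coordinates keep their values.
The target set is $\attr\coloneqq\{0\}\times\tspc$, so that $\vert\xi\vert_{\attr}=\Vert z\Vert$ on $C$.
The next two notions are those of~\cite{ZP}.

\begin{definition}
The system $\hyb$ achieves \emph{$\nu$-approximate synchronization} if each maximal solution admits a $T\geq0$ such that $\vert\vartheta_p-\vartheta_q\vert\leq\nu$ for all neighbors $p,q$ whenever $t+j\geq T$.
\hfill$\triangle$
\end{definition}

\begin{definition}
The set $\attr$ is \emph{globally practically exponentially stable} (GPES) if each maximal solution $\phi$ is complete and satisfies $\vert\phi(t,j)\vert_{\attr}\leq c_1e^{-c_2(t+j)}+c_3$ on its domain for some $c_1,c_2,c_3>0$.
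\hfill$\triangle$
\end{definition}

\section{Stability Analysis}
We first treat the domains of solutions. Let
\begin{gather*}
    T_{\min}\coloneqq\min_pT_1^p,\qquad
    \delta_{\max}\coloneqq\max_{v\in P_z}\Vert v\Vert,\\
    b_{\min}\coloneqq\min_p(b_p-\delta_p),\qquad
    b_{\max}\coloneqq\max_p(b_p+\delta_p).
\end{gather*}

\begin{lemma} \label{lem:domain}
Each maximal solution $\phi$ of $\hyb$ is complete, and
\begin{equation} \label{eq:count}
    jT_{\min}/N\leq T_{\min}+b_{\max}t
\end{equation}
for all $(t,j)\in\dom\phi$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Between two jumps of one agent, its timer falls by at least $T_{\min}$ at speed at most $b_{\max}$.
Each of the $N$ agents therefore jumps at most $1+b_{\max}t/T_{\min}$ times up to time $t$, which gives~\eqref{eq:count}.

Suppose that $\dom\phi$ is bounded, so that it has a last interval $I^J$, of finite length.
There $z$ solves a linear differential equation with bounded input.
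Hence $\phi(\cdot,J)$ is Lipschitz and has a limit in $C$ at the right endpoint, which belongs to $I^J$ by maximality.
If a timer vanishes at that point, then $\phi$ can be continued by a jump.
Otherwise, it can be continued by a short flow with zero disturbance.
Both cases contradict maximality.
\end{proof}

The hypothesis of the theorem involves scalars $\sigma>0$ and $P_{2,p}>0$, $p\in\verts$, and symmetric positive definite matrices $P_1$ and $P_3$ of orders $N-1$ and $2N$.
Following~\cite{ZP}, set
\begin{align*}
    P_2(\tau)&\coloneqq\diag(P_{2,1}e^{\sigma\tau_1},\dots,P_{2,N}e^{\sigma\tau_N}),\\
    P(\tau)&\coloneqq\diag(P_1,P_2(\tau),P_3),\\
    Q(\tau)&\coloneqq-\sigma b_{\min}\diag(0,P_2(\tau),0),\\
    \mmat(\tau)&\coloneqq\fmat^\top P(\tau)+P(\tau)\fmat+Q(\tau),\\
    \mu&\coloneqq-\max_{\tau\in\tspc}\lambda_{\max}(\mmat(\tau)).
\end{align*}
With $T_2\coloneqq(T_2^p)_{p\in\verts}$, let $\alpha_1\coloneqq\lambda_{\min}(P(0_N))$ and $\alpha_2\coloneqq\lambda_{\max}(P(T_2))=\Vert P(T_2)\Vert$. Then
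\begin{equation} \label{eq:sandwich}
    \alpha_1I\preceq P(\tau)\preceq\alpha_2I\qquad(\tau\in\tspc).
\end{equation}
Finally, let $\rho\coloneqq\mu/(2\alpha_2)$.
Items 2)--4) below are the conclusions of~\cite[Theorem~1]{ZP},\footnote{In~\cite{ZP}, the factor $\vert\phi(0,0)\vert_{\attr}$ is printed both in the bound~\eqref{eq:gpes} and inside $\kappa_1$. The proof given there produces it only once, as here. Section~\ref{sec:example} shows that the statement is false with the factor repeated.} and Item 1) is the sharper estimate from which we derive them.

\begin{theorem} \label{thm:main}
Suppose that $\mmat(\tau)\prec0$ for all $\tau\in\tspc$.
Then $\attr$ is GPES for $\hyb$, and every maximal solution $\phi$ has the following properties.
\begin{enumerate}
\item For all $(t,j)\in\dom\phi$,
\begin{equation} \label{eq:sharp}
    \vert\phi(t,j)\vert_{\attr}\leq\sqrt{\frac{\alpha_2}{\alpha_1}}
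    \left(e^{-\rho t}\vert\phi(0,0)\vert_{\attr}+\frac{\delta_{\max}}{\rho}\right).
\end{equation}
\item Let $\kappa\in(0,\mu/\alpha_2)$ and $\bar\mu\coloneqq\mu/\alpha_2-\kappa$.
There is an $\varepsilon\in(0,1)$, independent of $\phi$, such that
\begin{equation} \label{eq:gpes}
    \vert\phi(t,j)\vert_{\attr}\leq\kappa_1e^{-\alpha(t+j)}\vert\phi(0,0)\vert_{\attr}+\kappa_2
\end{equation}
for all $(t,j)\in\dom\phi$, where
\begin{gather*}
    \kappa_1\coloneqq\sqrt{\frac{\alpha_2}{\alpha_1}e^{\bar\mu(1-\varepsilon)T_{\min}}},\quad
    \kappa_2\coloneqq\sqrt{\frac{\alpha_2}{\alpha_1\bar\mu\kappa}}\,\delta_{\max},\\
    \alpha\coloneqq\frac12\min\left\{\bar\mu\varepsilon,\frac{\bar\mu(1-\varepsilon)T_{\min}}{N}\right\}.
\end{gather*}
In fact, one may take any $\varepsilon\in(0,1)$ with
\begin{equation} \label{eq:eps}
    \bar\mu(1-\varepsilon)(b_{\max}-1)\leq\kappa.
\end{equation}
\item With these constants, if $\kappa_2<\nu/\sqrt2<\kappa_1\vert\phi(0,0)\vert_{\attr}+\kappa_2$, then $\vert\vartheta_p-\vartheta_q\vert\leq\nu$ for all $p,q\in\verts$ whenever
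\begin{equation*}
    t+j\geq T\coloneqq\frac1\alpha\ln\left(\frac{\sqrt2\kappa_1\vert\phi(0,0)\vert_{\attr}}{\nu-\sqrt2\kappa_2}\right).
\end{equation*}
That is, $\nu$-approximate synchronization holds with this $T$.
\item The controls $u_p$, $p\in\verts$, are bounded along $\phi$.
\hfill$\triangle$
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1) Since $\tspc$ is compact, $\rho>0$.
Along $\phi=(z,\tau)$, let
\begin{equation*}
    W\coloneqq\Vert P(\tau)^{1/2}z\Vert,\qquad r\coloneqq\sqrt{\alpha_2}\,\delta_{\max}/\rho.
\end{equation*}
By~\eqref{eq:jump}, a jump of agent $p$ replaces the term $P_{2,p}e^{\sigma\tau_p}\tilde\vartheta_p^2$ of $W^2$ by zero and changes no other term.
Thus $W$ does not increase at jumps.

During flows, $W$ is locally absolutely continuous, because $P(\tau)^{1/2}$ is smooth in $\tau$.
For almost every $t$, \eqref{eq:flow} gives $\dot z=\fmat z+v$ with $\Vert v\Vert\leq\delta_{\max}$, and $\dot\tau_p\leq-b_{\min}$ gives $\frac{d}{dt}P(\tau)\preceq Q(\tau)$.
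By the Cauchy--Schwarz inequality and~\eqref{eq:sandwich},
\begin{align*}
    2W\dot W&\leq z^\top\mmat(\tau)z+2z^\top P(\tau)v\\
    &\leq-\mu\Vert z\Vert^2+2W\sqrt{\alpha_2}\,\delta_{\max}
    \leq-2\rho W(W-r).
\end{align*}
Hence $\dot W\leq-\rho(W-r)$ almost everywhere on $\{W>0\}$.
The same holds almost everywhere on $\{W=0\}$, since a derivative at an interior minimum is zero.
Therefore $e^{\rho t}(W-r)$ increases neither during flows nor at jumps.
It follows that $W(t,j)\leq e^{-\rho t}W(0,0)+r$, and~\eqref{eq:sandwich} gives~\eqref{eq:sharp}.

Item 2) Condition~\eqref{eq:eps} holds for all $\varepsilon$ close to $1$.
For any $\varepsilon$ that satisfies it, \eqref{eq:count} and $\bar\mu+\kappa=2\rho$ give
\begin{align*}
    2\alpha(t+j)&\leq\bar\mu\varepsilon t+\bar\mu(1-\varepsilon)(T_{\min}+b_{\max}t)\\
    &\leq2\rho t+\bar\mu(1-\varepsilon)T_{\min}.
\end{align*}
Also, $\sqrt{\bar\mu\kappa}\leq(\bar\mu+\kappa)/2=\rho$.
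Each of the two terms in~\eqref{eq:sharp} is thus at most the corresponding term in~\eqref{eq:gpes}.
Since $\phi$ is complete by Lemma~\ref{lem:domain}, $\attr$ is GPES.

Item 3) For $t+j\geq T$, \eqref{eq:gpes} gives $\Vert z\Vert\leq\nu/\sqrt2$.
By~\eqref{eq:diff}, $\vert\vartheta_p-\vartheta_q\vert\leq\sqrt2\Vert\eta\Vert\leq\nu$.

Item 4) By~\eqref{eq:u}, $u$ is an affine function of $z$, and $z$ is bounded by~\eqref{eq:sharp}.
\end{proof}

In~\cite{ZP}, the parameter $\kappa$ trades the ordinary-time decay rate $\bar\mu/2=\rho-\kappa/2$ against the residual $\kappa_2$.
The residual is smallest at $\kappa=\rho$, where the rate is $\rho/2$.
The bound~\eqref{eq:sharp} has that same residual and twice that rate.

Condition~\eqref{eq:eps} is not an additional hypothesis.
The theorem in~\cite{ZP} asserts~\eqref{eq:gpes} for some $\varepsilon\in(0,1)$, and~\eqref{eq:eps} identifies values that work.
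If $b_{\max}\leq1$, then every $\varepsilon\in(0,1)$ qualifies.
This is the case covered by the calculation in~\cite{ZP}, where $b_{\max}$ is dropped in the passage from $t$ to $t+j$.

\section{Analytical Example} \label{sec:example}
This section is not needed for the proof.
It shows that the two points of interpretation above are forced: the factor $\vert\phi(0,0)\vert_{\attr}$ cannot be repeated, and $\varepsilon$ cannot be arbitrary.

Fix the graph and the gains.
For all $p$, take $\delta_p=0$, $b_p=b$, and $T_1^p=T_2^p=P_{2,p}=1$, and let $\sigma=1$ and $P_1=I_{N-1}$.
Then $\kappa_2=0$.
The vector $w\coloneqq(\tilde a,\tilde\theta)$ is unchanged by jumps and satisfies $\dot w=\emat w$, where $\emat$ is the lower right $2N\times2N$ block of $\fmat$.
The eigenvalues of $\emat$ are the roots of $s^2+k_\theta s+k_a$, which have negative real parts.
For each $c>0$, there is thus a $P_3\succ0$ with $\emat^\top P_3+P_3\emat=-cI_{2N}$.
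Since $P_2(\tau)\succeq I_N$ and $P_3$ enters only the last diagonal block of $\mmat(\tau)$,
\begin{equation*}
    \mmat(\tau)\preceq\mmat_0(\tau)-\diag(0,bI_N,cI_{2N}),
\end{equation*}
where $\mmat_0$ is bounded on $\tspc$, is independent of $b$ and $c$, and has leading block $-2k_u\WD\prec0$.
Taking the Schur complement of that block shows that we can fix $c$ so large that the hypothesis of Theorem~\ref{thm:main} holds for every $b\geq c$.

If the factor were repeated, then~\eqref{eq:gpes} at $(t,j)=(0,0)$ would read $\vert\phi(0,0)\vert_{\attr}\leq\kappa_1\vert\phi(0,0)\vert_{\attr}^2$.
This fails whenever $0<\vert\phi(0,0)\vert_{\attr}<1/\kappa_1$.

Next, fix $\varepsilon=1/2$ and a $\kappa$ that is admissible for $b=c$.
As $b$ grows, $\alpha_2$ is constant and $\mu$ does not decrease, so $\alpha\geq\alpha_0$ for some $\alpha_0>0$ independent of $b$.
Every timer expires with period $1/b$, so $j\geq N(bt-1)$.
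Hence~\eqref{eq:gpes} would give $\Vert w(t)\Vert=O(e^{-\alpha_0Nbt})$ as $t\to\infty$.
However, $\Vert w(t)\Vert\geq e^{-\Vert\emat\Vert t}\Vert w(0)\Vert$.
These bounds are incompatible when $w(0)\neq0$ and $\alpha_0Nb>\Vert\emat\Vert$.

\section{Conclusion}
Under the matrix inequality of Zegers and Phillips, the stability of \texttt{ChronoSync} reduces to the monotonicity of $e^{\rho t}(W-r)$ and a count of timer expirations.
The estimate at jumps relies on each broadcast erasing a sampling error exactly.
Communication delays and packet loss remove this property, and they are not treated here.

\end{document}
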